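# Sharp information-theoretic limits of learning sparse Bayesian networks without faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how many samples are needed to learn a typical sparse Bayesian network (BN). The DAG is uniform among all DAGs on $m$ nodes with at most $k$ parents per node, for fixed $k\ge2$. The conditional probability tables are arbitrary, except that their entries are bounded away from zero. They may differ between nodes, create long-range dependence, and violate faithfulness. To every rule for assigning tables we attach a capacity $C$. A single polynomial-time decoder, which does not know the tables, recovers the parent sets of all but $o(m)$ nodes from $(1+\epsilon)(\log m)/C$ samples, even if the tables are chosen after the DAG. If each table depends only on its node and that node's parent set, no decoder can do so from $(1-\epsilon)(\log m)/C$ samples. The capacity is positive whenever the effect of every edge is bounded below, so almost every sparse DAG can be learned in this sense with no further identifiability assumption. We also find the threshold when the layer of every node is known: this information is worth exactly two thirds of one parent.

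## 1 Introduction

**Motivation.** Ghoshal and Honorio [1] asked how many samples any procedure needs to recover the DAG of a BN. For $m$ variables and in-degree $k$ they obtained a lower bound of order $k\log m$. They left sharp thresholds open and suggested that each family of conditional distributions might need its own analysis. By comparing lower bounds, they also argued that not knowing the order of the variables costs little.

Their formulation has an unusual feature. The DAG is random, while the *parameter map*, which assigns conditional distributions to each DAG, is worst-case. The standard justification of structure learning makes the opposite choice: the DAG is arbitrary, and the parameters are generic and hence faithful [2]. Finite-sample guarantees then need a quantitative form of faithfulness, which can exclude most parameter values [3]. This raises two questions. Can a generic graph take the place of generic parameters? If so, exactly how many samples are required?

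**Contribution.** We answer both questions for discrete BNs, with the goal of recovering all but a vanishing fraction of the parent sets.

- We prove a sharp threshold at $(\log m)/C$, with one formula for $C$ that covers all positive tables (Theorem 1). No correlation decay is assumed, and the threshold is attained in polynomial time.
- We deduce that faithfulness is unnecessary for almost every sparse DAG. If every edge has an effect bounded below, $O(\log m)$ samples determine almost all edges and their directions, for worst-case tables (Corollary 1).
- We determine the value of knowing the layers. It saves at most a factor of $3$. For noisy parity it replaces $k$ by $k-\frac23$ in the threshold.

Some wrong parent sets must be allowed. Without faithfulness, exact recovery of the Markov equivalence class can fail with constant probability at every sample size (Proposition 1).

## 2 Related Work

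Finite-sample guarantees for general DAGs usually assume a margin of faithfulness [4, 5]. Rates that are optimal up to constants are known for Gaussian models with equal noise variances [6] and for poly-forests under strong tree-faithfulness [8]. See [7] for a recent efficient algorithm in the Gaussian case. Other work replaces faithfulness by the assumption that the true class is the unique sparsest one [9], or by conditions on entropies [10]. For undirected models on sparse random graphs, Anandkumar et al. [11] give guarantees under correlation decay. We know of no earlier sharp constant for general discrete BNs, and of no earlier recovery guarantee for them that assumes only positive tables and non-negligible edges.

The closest formula to ours concerns a single response depending on a few of many independent covariates. There the threshold is a maximum, over subsets of the relevant covariates, of an entropy divided by a conditional mutual information. This goes back to Malyutov [12] and was developed in [13, 14]. We borrow that channel-coding view, and our definition of capacity is modeled on that of Verdú and Han [15]. In a BN, however, the candidate covariates are dependent and include the descendants of the response. The direction of a dependence also need not be visible locally.

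Layer decompositions of random DAGs are used in [16, 17], and the scale $m^{1/3}$ appears in the enumeration of compacted binary trees [18]. We also use percolation bounds for BNs [19], the pinning lemma [20, 21], tensorization of maximal correlation [22], the branching argument behind the sunflower lemma [23], and local estimation of interaction terms [24].

## 3 Preliminaries

Fix integers $k,q\ge2$ and $\theta\in(0,1/q)$. These stay fixed as $m\to\infty$. Logarithms are natural, $h$ is the binary entropy, and "w.h.p." means with probability tending to one.

Let $\mathcal G_{m,k}$ be the set of DAGs on $V=[m]$ with at most $k$ parents per node. We write $\pi_v$ for the parent set of $v$, and $F_v=\pi_v\cup\{v\}$ for its *family*. Distances and balls refer to the skeleton. Two nodes are *moral neighbors* if some family contains both. A BN on $G$ is a law
$$P(x)=\prod_vP_v(x_v\mid x_{\pi_v}),\qquad x\in[q]^m .$$
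Every table entry is assumed to be at least $\theta$.

The *layers* $V_1,\dots,V_D$ are obtained by repeatedly deleting all nodes without parents. Put $m_i=|V_i|$ and $M_i=m_1+\dots+m_i$. Each $v\in V_{i+1}$ has a parent in the preceding layer $V_i$. The smallest such parent is its *anchor* $a(v)$.

A set is *admissible* for $v\in V_{i+1}$ if it has at most $k$ elements, lies in $V_1\cup\dots\cup V_i$, and meets $V_i$. If $G$ is uniform on $\mathcal G_{m,k}$, then given the layers, the parent sets are independent and uniform among admissible sets.

For $\delta\in(0,1)$, let $i_0$ be the largest index with $M_{i_0}\le\delta m$. The *top* of $G$ is
$$O=O_\delta=V_1\cup\dots\cup V_{i_0}.$$
It contains all ancestors of its members.

## 4 Problem Formulation

A *parameter map* $\Theta$ assigns tables to every $G\in\mathcal G_{m,k}$, for every $m$. It is *modular* if the table of $v$ depends only on $(m,v,\pi_v)$. An example is the policy of [1] that selects a node's table by its number of parents.

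The DAG $G$ is drawn uniformly from $\mathcal G_{m,k}$. A decoder receives $n$ independent samples from the BN $(G,\Theta(G))$ and returns estimates $\hat\pi_1,\dots,\hat\pi_m$. In probability statements, $v$ is an independent uniformly random node. The error is
$$p_{\rm err}=\Pr\{\hat\pi_v\ne\pi_v\},$$
the expected fraction of wrong parent sets. Entropies are computed with $G$ and $v$ fixed, so they are functions of $(G,v)$.

The next statement explains this choice of error. In the *parity map*, the variables are binary, nodes without parents are uniform, and every other node is the parity of its parents, flipped with probability $\theta$.

**Proposition 1.** *Under the parity map, for all $m\ge3$ and all $n$, every estimator of the Markov equivalence class of $G$ fails with probability at least $1/50$.*

For a nonempty $J\subseteq\pi_v$, put $\omega(J)=|J|$. When the decoder is given the layers, we use instead
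$$\omega(J)=\begin{cases}|J|-\frac23&\text{if $J$ contains all parents of $v$ in the preceding layer,}\\ |J|&\text{otherwise.}\end{cases}\tag{1}$$

**Definition 1 (Capacity).** *The rate of $v$ is*
$$\Delta_v^\delta=\min_{\emptyset\ne J\subseteq\pi_v}\frac{I(X_v;X_J\mid X_{\pi_v\setminus J},X_{O_\delta})}{\omega(J)},$$
*or zero if $v$ has no parents. The capacity of $\Theta$ is*
$$C=\sup\Big\{\Delta\ge0:\ \lim_{\delta\downarrow0}\limsup_{m\to\infty}\Pr\{\Delta_v^\delta<\Delta\}=0\Big\}.$$
*We write $C^{\rm lay}$ for the capacity obtained with the weights (1).*

The numerator is zero for $v\in O$. Otherwise it equals
$$H(X_v\mid X_{\pi_v\setminus J},X_O)-H(X_v\mid X_{\pi_v}).\tag{2}$$
The rate is therefore nonincreasing in $\delta$, and the limit exists.

Conditioning on the top discounts information shared by much of the network, which is useless for telling one candidate parent from another. Majority gates, for instance, can spread the value of a root through a whole random DAG [25]. Section 6 shows that the conditioning disappears for many common tables.

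## 5 Main Results

We first describe a uniformly random sparse DAG. We then bound the information that travels through it, define the decoder, and state the threshold. Proofs are in Appendices A and B.

**Enumerating DAGs.** Let $b(j)=\sum_{t=0}^{k-1}\binom jt$. Write $a^\ell(V)$ for the set of nodes reached from some node by taking anchors $\ell$ times.

**Lemma 1.** *We have*
$$|\mathcal G_{m,k}|=(m+1)^{m-1}\Big(\prod_{j=0}^{m-1}b(j)\Big)e^{-O(m^{1/3}\log m)}.$$
*W.h.p., $D\le m^{2/3}\log m$ and $\sum_im_i^2\le m^{4/3}\log^2m$. For every $\epsilon>0$ there is an $\ell$ such that $|a^\ell(V)|\le\epsilon m$ w.h.p.*

In particular, w.h.p. every layer has $o(m)$ nodes and $|O_\delta|\ge\delta m/2$.

**Lemma 2 (Local structure).** *Fix $r\ge1$.*

*(a) For every $\epsilon>0$ there is a $\gamma>0$ such that, w.h.p., every set of at most $\gamma m$ nodes has at most $\epsilon m$ nodes within distance $r$.*

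*(b) W.h.p., the ball of radius $r$ around $v$ induces a tree and all its nodes have $k$ parents. Its size is bounded in probability.*

*(c) W.h.p., the layer preceding that of $v$ has between $m^{1/3}/\log^2m$ and $m^{1/3}\log^3m$ nodes.*

We use (a) together with Markov's inequality. If a property fails at $v$ with sufficiently small probability, then it fails somewhere within distance $r$ of $v$ with small probability. This applies also to properties that depend on the data.

**Lemma 3 (Directed paths).**

*(a) Fix $\delta$ and put $\kappa=2k/\delta$. For large $m$, the expected number of directed paths with $\ell$ edges that avoid $O_\delta$ is at most $me^{2\sqrt{\kappa\ell}}$.*

*(b) For every $\epsilon>0$ there is a $\sigma>0$ such that, w.h.p., any $\sigma m$ directed paths together cover at most $\epsilon m$ nodes.*

**Mutual Information Bounds.** Outside the top, the number of paths grows subexponentially in their length, so any positive amount of noise stops information. This gives the first bound, which is used for achievability.

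**Lemma 4 (Distant nodes add nothing to the top).** *For all $\delta,\eta>0$ there is a $K_0$ such that the following holds with probability at least $1-\eta$, for every $\Theta$ and large $m$. If $F_v\cap O=\emptyset$, there is a set $N$ with $F_v\subseteq N\subseteq V\setminus O$ and $|N|\le K_0$ such that*
$$H(X_v\mid X_A,X_{V\setminus N})\ge H(X_v\mid X_A,X_O)-\eta\qquad\text{for all }A\subseteq\pi_v .$$

The second bound is used for the converse.

**Lemma 5 (A few nodes summarize the top).** *Let $\Theta$ be modular and $\eta>0$. For every sufficiently small $\delta$ there is a set $Z\subseteq O$, of size bounded independently of $m$ and determined by the subgraph induced on $O$, with the following property. For large $m$, with probability at least $1-\eta$, the node $v$ lies beyond layer $i_0+1$ and*
$$I(X_{F_v};X_O\mid X_Z)\le\eta .$$

**The Decoder.** Put $K=\lceil\log\log n\rceil$. Reserve $\lceil\sqrt n\rceil$ samples for Step 2, and let $\hat H$ denote empirical conditional entropy on the others.

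*Step 1: candidate parents.* For each node $v$ and each level $\xi\in\{1/K,2/K,\dots\}$ with $\xi\le1+\log q$, let $\mathcal F$ consist of the $k$-sets $S\not\ni v$ with $\hat H(X_v\mid X_S)\le\xi$. If the layers are known, keep only admissible sets. Run the following search from $A=\emptyset$.

- If $|A|=k$, add the elements of $A$ to a list $\Lambda_v$ and end this branch.
- Otherwise, greedily choose a maximal collection of sets $S\in\mathcal F$ containing $A$ whose differences $S\setminus A$ are pairwise disjoint.
- If the collection has more than $K$ members, end this branch. If not, continue from $A\cup\{u\}$ for every $u$ in one of these differences.

Every list has $O(K^{k+1})$ elements.

*Step 2: an undirected graph.* Let $B_v$ be the union of those sets $\Lambda_u\cup\{u\}$ that contain $v$. If $|B_v|\le\sqrt{\log n}$, compute the empirical law $\hat p$ of $X_{B_v}$ on the reserved samples. If $\hat p$ is positive, $v$ *reports* each $u\in B_v\setminus\{v\}$ for which some log cross-ratio
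$$\log\frac{\hat p(x,y,z)\,\hat p(x',y',z)}{\hat p(x,y',z)\,\hat p(x',y,z)}\tag{3}$$
exceeds $n^{-1/8}$. Here $x,x'$ are values of $X_v$, $y,y'$ are values of $X_u$, and $z$ is a value of the remaining coordinates. Let $\Gamma$ be the graph joining nodes that report each other.

*Step 3: directions.* Take the equivalence relation on the edges of $\Gamma$ generated by lying in a common triangle. Call the node set of each class a *block*. A block $B$ may send a total of $|B|-1$ units to its members, and each node may receive at most $k$ units. Compute an integral maximum flow. Let $\hat\pi_v$ be the union of the blocks that send flow to $v$, with $v$ removed.

The decoder needs only $k$ and $q$. For fixed $k$ and $q$ its running time is polynomial in $m$ and $n$. Step 3 uses no data, and it is the step that replaces faithfulness.

**Lemma 6 (Orientation).** *Let $\Gamma$ be any random graph such that, w.h.p., the neighbors of $v$ in $\Gamma$ include all its skeleton neighbors and are all moral neighbors of $v$. Then Step 3 gives $\hat\pi_v=\pi_v$ w.h.p.*

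**Theorem 1 (Sharp threshold).** *Let $\Theta$ be a parameter map and $c>0$.*

*(a) If $cC>1$ and $n\ge c\log m$, the decoder above has $p_{\rm err}\to0$.*

*(b) Suppose $\Theta$ is modular and $n\le c\log m$. For every decoder, even one that knows $\Theta$, and every $\Delta<1/c$,*
$$\lim_{\delta\downarrow0}\limsup_{m\to\infty}\Pr\{\Delta_v^\delta<\Delta\ \text{ and }\ \hat\pi_v=\pi_v\}=0.\tag{4}$$
*In particular, if $cC<1$, then $p_{\rm err}$ does not tend to zero.*

*(c) If the decoder is given the layers, both statements hold with the weights (1) and the capacity $C^{\rm lay}$.*

Say that an edge $u\to v$ has *effect at least $\beta$* if two parent configurations that differ only at $u$ give laws of $X_v$ at total variation distance at least $\beta$. This condition involves one table at a time. It permits any cancellation between paths.

**Corollary 1 (Learning without faithfulness).** *Fix $\beta>0$, and let $\Phi_\beta$ be the set of parameter maps under which every edge has effect at least $\beta$. If $c>k/(\theta^k\beta^2)$ and $n\ge c\log m$, the decoder above satisfies*
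$$\sup_{\Theta\in\Phi_\beta}p_{\rm err}\to0 .$$
*Consequently there is a set containing a $1-o(1)$ fraction of $\mathcal G_{m,k}$ such that any two of its members that generate a common law, with effects at least $\beta$, agree on all but $o(m)$ parent sets.*

**Remark 1.** The weights (1) give $C\le C^{\rm lay}\le3C$. In this ensemble, the suggestion in [1] that ordering information matters little is therefore correct up to a factor of $3$ when that information is the layering. The constant $\frac23$ comes from Lemma 2(c): given the layers, the anchor has $m^{1/3+o(1)}$ possible values instead of $m$.

**Remark 2.** If $\Theta$ is modular and $cC<1$, then $c\log m$ samples also do not suffice to recover the Markov equivalence class w.h.p. The class determines the skeleton, and Lemma 6 would then give $p_{\rm err}\to0$.

## 6 Implications for Commonly Used Bayesian Networks

The capacity is explicit for many maps that reuse one table. Proofs are in Appendix C.

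**Conditional Probability Table BNs.** Let $W$ be a table with $k$ inputs. Place it at every internal node of a complete $k$-ary tree directed toward the root. Call $W$ *forgetful* if the law of the root tends to a limit $p$ as the depth grows, uniformly over the values of the leaves.

A sufficient condition is $\sum_jc_j<1$, where $c_j$ is the largest total variation change caused by altering input $j$. In that case $p$ is the unique law preserved by $W$ when the inputs are independent with law $p$.

Let $\mathsf X_1,\dots,\mathsf X_k$ be independent with law $p$, let $\mathsf Y$ be the output of $W$, and put $I_J=I(\mathsf Y;\mathsf X_J\mid\mathsf X_{[k]\setminus J})$.

**Corollary 2.** *Suppose a modular map uses the forgetful table $W$ at every node with $k$ parents, with inputs sorted by label. Suppose $I_J>0$ for all nonempty $J$, and let*
$$n^*=\max_{\emptyset\ne J\subseteq[k]}\frac{|J|\log m}{I_J}.$$
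*The optimal error tends to $0$ if $n\ge(1+\epsilon)n^*$, and to $1$ if $n\le(1-\epsilon)n^*$. If $W$ is symmetric, write $I_j$ for $I_J$ with $|J|=j$. The thresholds without and with the layers are then*
$$\frac{k\log m}{I_k}\qquad\text{and}\qquad\max\Big\{\frac{k-2/3}{I_k},\frac{k-1}{I_{k-1}}\Big\}\log m .$$

For a symmetric binary table, let $\varphi(s)$ be the probability of output $1$ when $s$ inputs equal $1$. Identify $p$ with its mean, and let $S\sim\mathrm{Bin}(k,p)$. Then
$$p=\mathbb E\varphi(S),\qquad n^*=\frac{k\log m}{h(p)-\mathbb E\,h(\varphi(S))}.\tag{5}$$

**Noisy-OR BNs.** The model of [1] with failure probability $\alpha\in(0,1)$ has $\varphi(s)=1-\alpha^{1+s/k}$. Here $\sum_jc_j\le k\alpha(1-\alpha^{1/k})\le\alpha\log(1/\alpha)<1$. So (5) is the sharp threshold for every $\alpha$.

**Logistic Regression BNs.** With weight vector $w$ and inputs in $\{0,1\}$, we have $c_j\le|w_j|/4$. Corollary 2 applies when the weights are nonzero and $\|w\|_1<4$. It gives (5) when they are equal. Larger weights are covered by Theorem 1.

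**Parity BNs.** The bias of the root is $\pm(1-2\theta)^t$ in a tree with $t$ internal nodes, so the table is forgetful with uniform limit. All $I_j$ equal $\log2-h(\theta)$. The thresholds without and with the layers are
$$\frac{k\log m}{\log2-h(\theta)}\qquad\text{and}\qquad\frac{(k-2/3)\log m}{\log2-h(\theta)}.$$
These are attained although a typical node is asymptotically independent of each single parent.

**Concluding Remarks.** For a uniformly random sparse DAG, the edge directions follow from the graph itself, and the sample size needed to find the edges is given by a capacity formula. The orientation argument uses the fact that nearly all nodes have exactly $k$ parents, so other priors need separate treatment. We have also not treated continuous variables, growing $k$, or the threshold for exact recovery under maps for which exact recovery is possible.

## References

[1] A. Ghoshal and J. Honorio. Information-theoretic limits of Bayesian network structure learning. AISTATS, 2017. arXiv:1601.07460.

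[2] C. Meek. Strong completeness and faithfulness in Bayesian networks. UAI, 1995.

[3] C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 2013.

[4] M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *JMLR*, 2007.

[5] E. Brenner and D. Sontag. SparsityBoost: a new scoring function for learning Bayesian network structure. UAI, 2013.

[6] M. Gao, W. M. Tai and B. Aragam. Optimal estimation of Gaussian DAG models. AISTATS, 2022.

[7] D. Shin, B. Kang, I. Lee and G. Park. Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785, 2026.

[8] M. Gao, Y. Wang and B. Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.

[9] G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 2018.

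[10] M. Gao and B. Aragam. Efficient Bayesian network structure learning via local Markov boundary search. NeurIPS, 2021.

[11] A. Anandkumar, V. Tan, F. Huang and A. Willsky. High-dimensional structure estimation in Ising models: local separation criterion. *Ann. Statist.*, 2012.

[12] M. B. Malyutov. The separating property of random matrices. *Math. Notes*, 1978.

[13] C. Aksoylar, G. Atia and V. Saligrama. Sparse signal processing with linear and nonlinear observations: a unified Shannon-theoretic approach. *IEEE Trans. Inf. Theory*, 2017.

[14] J. Scarlett and V. Cevher. Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inf. Theory*, 2017.

[15] S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Inf. Theory*, 1994.

[16] D. Schmid and A. Sly. On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395, 2022.

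[17] E. Jahn, F. Eberhardt and L. J. Schulman. Lower bounds on the size of Markov equivalence classes. UAI, 2025.

[18] A. Elvey Price, W. Fang and M. Wallner. Compacted binary trees admit a stretched exponential. *J. Combin. Theory A*, 2021.

[19] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, Springer, 2017.

[20] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[21] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[22] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

[23] P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.

[24] P. Abbeel, D. Koller and A. Ng. Learning factor graphs in polynomial time and sample complexity. *JMLR*, 2006.

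[25] A. Makur, E. Mossel and Y. Polyanskiy. Broadcasting on random directed acyclic graphs. *IEEE Trans. Inf. Theory*, 2020.

[26] S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

[27] P. Flajolet and A. Odlyzko. Random mapping statistics. EUROCRYPT, 1989.

[28] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Cambridge University Press, 2011.

## Appendix A: Proofs of Results on Random DAGs

**Proof of Lemma 1.** The anchors form a rooted forest whose levels are the layers of $G$. Fix a forest, rank its nodes $0,\dots,m-1$ level by level, and put $\Pi=\prod_{j<m}b(j)$.

*Upper bound.* A node of rank $r$ in level $i+1$ has at most $b(M_i)$ choices for its other parents, and $M_i\le r$. From $\binom jt\le j\binom j{t-1}$ we get $b(j)\le(j+1)(b(j+1)-b(j))$. Therefore
$$\frac{b(M_i)}{b(r)}\le\frac{M_i+1}{r+1}\le e^{-(r-M_i)/m}.$$
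The number of DAGs with this forest is thus at most
$$\Pi\exp\Big(-\frac1m\sum_i\binom{m_i}2\Big).\tag{6}$$
There are $(m+1)^{m-1}$ rooted forests, which gives the upper bound.

*Lower bound.* Put $w=\lceil m^{1/3}\rceil$, and suppose all levels have at most $4w$ nodes. Each node may take its other parents freely from the levels before that of its anchor. This gives at least $\prod_rb(\max(r-8w,0))\ge\Pi/b(m)^{8w}$ DAGs with the given forest.

The number of forests with level sizes $m_1,\dots,m_D$ is
$$\frac{m!}{\prod_im_i!}\prod_{i<D}m_i^{m_{i+1}}.$$
This equals $m!e^m/m_1!$ times the probability that a Poisson(1) branching process started from $m_1$ individuals has subsequent generation sizes $m_2,\dots,m_D,0$. Take $m_1=w$. Since $m!e^m\ge(m+1)^{m-1}$, it suffices to show that, with probability $e^{-O(w)}$, the process has total size $m$ and no generation above $4w$.

With time and size both divided by $w$, the process converges to the diffusion $dY=\sqrt Y\,dB$ whenever its initial value converges [26, Theorem 9.1.3]. From any point of $[1,2]$, this diffusion has positive probability of staying in $(\frac12,4)$ until time $1$ and ending in $(1,2)$. By compactness there is a $c_0>0$ such that, for large $w$ and any start in $[w,2w]$, the process stays in $[w/2,4w]$ for $w$ generations and ends in $[w,2w]$ with probability at least $c_0$.

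Repeat this $\lceil2m/w^2\rceil$ times. With probability $e^{-O(w)}$, the process stays in $[w/2,4w]$ until its cumulative size first reaches $m-4w$. At that time between $1$ and $4w$ individuals are missing. With probability $e^{-O(w)}$, the next generation supplies exactly this number and the following one is empty. This proves the count.

*Typical shape.* A uniform forest is a uniform function $f:[m]\to\{0,\dots,m\}$ conditioned to have no cycle, an event of probability $1/(m+1)$. By (6) and the count, any event for the anchor forest is at most $e^{O(m^{1/3}\log m)}$ times as likely as it is for $f$.

The exponential factor in (6) gives the bound on $\sum m_i^2$ directly. The probability that some orbit of $f$ starts with $t$ distinct nodes is at most $me^{-t(t-1)/(2m+2)}$. Taking $t=\lceil m^{2/3}\log m\rceil$ bounds $D$.

Finally, extend $f$ to a uniform self-map of $\{0,\dots,m\}$. The image of $f^\ell$ has expected size $(1-\tau_\ell+o(1))m$, where $\tau_0=0$ and $\tau_{\ell+1}=e^{\tau_\ell-1}$ [27]. Note that $\tau_\ell\to1$. Changing one value of $f$ changes this size by at most $\ell$. By McDiarmid's inequality, a deviation of $\epsilon m/2$ has probability $e^{-\Omega(m)}$, which proves the last claim. ∎

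**Proof of Lemma 2.** Encode a DAG by a word with $k$ slots per node, each holding a parent or a blank. Lemma 1 gives $|\mathcal G_{m,k}|\ge(m+1)^{km}e^{-O(m)}$. So an event for $G$ is at most $e^{O(m)}$ times as likely as for a uniformly random word.

(a) In a random word, the probability that some set of at most $\gamma m$ nodes fills $\epsilon m$ slots is at most $2^m2^{km}\gamma^{\epsilon m}$. For small $\gamma$ this outweighs the factor $e^{O(m)}$. So w.h.p. every such set has at most $\epsilon m$ outgoing edges. It has at most $k\gamma m$ incoming edges. Adjusting the constants and iterating $r$ times proves (a).

(b) A random word has at least $\epsilon m$ blanks with probability at most $2^{km}m^{-\epsilon m}$. Hence $v$ has $k$ parents w.h.p.

In a random word, the expected number of collections of $s$ node-disjoint cycles of length at most $t$ is at most $(t(2k)^t)^s/s!$. For $s$ proportional to $m$, this is $e^{-\Omega(m\log m)}$. So a maximal such collection in the skeleton of $G$ covers $o(m)$ nodes in probability. Every cycle of length at most $t$ meets that collection.

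Taking $t=2r+1$ and applying (a) proves the first assertion. At most $2km/d$ nodes have degree above $d$, so (a) also bounds the size of the ball in probability.

(c) By Lemma 1, layers with sizes outside the stated range contain at most $2m/\log m$ nodes w.h.p. By (a), w.h.p. the anchor of $v$ is not among them. ∎

**Proof of Lemma 3.** Condition on the layers. Let $w\in V_{j+1}$, and let $u\notin O$ lie in an earlier layer, so that $M_j>\delta m$. Suppose $u$ is a non-anchor member of an admissible set. Replacing $u$ by any of at least $M_j-k$ other nodes gives an admissible set, and each admissible set arises in this way at most $k$ times. Hence
$$\Pr\{u\text{ is a non-anchor parent of }w\}\le\frac k{M_j-k}\le\frac\kappa m.\tag{7}$$

(a) Consider paths with a given last node and $j$ non-anchor edges. There are $\binom\ell j$ choices for the positions of these edges. There are at most $m^j/j!$ choices for their tails, whose order is fixed by the layers. Tracing the path backward examines a new parent set at every step. By (7), each choice is realized with probability at most $(\kappa/m)^j$. The expected number of paths with this last node is therefore at most
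$$\sum_j\binom\ell j\frac{\kappa^j}{j!}\le\sum_j\frac{(\kappa\ell)^j}{(j!)^2}\le e^{2\sqrt{\kappa\ell}}.$$

(b) Rank the nodes by layer. Call a non-anchor edge with tail outside $O$ *short* if it raises the rank by at most $\gamma m$, and *long* otherwise. By (7) and Hoeffding's inequality, w.h.p. there are at most $2\kappa\gamma m$ short edges. Every directed path has at most $1/\gamma$ long edges.

Given $\sigma m$ paths, mark their last nodes, the tails of their long edges, and the tails of all short edges. Start at a covered node outside $O$ and follow its path. If the next $\ell$ edges are anchor edges, the node belongs to $a^\ell(V)$. Otherwise it equals $a^j(u)$ for a marked node $u$ and some $j<\ell$. The number of covered nodes is thus at most
$$\delta m+|a^\ell(V)|+\ell m\big(2\kappa\gamma+\sigma(1+1/\gamma)\big).$$
Choose $\delta$, then $\ell$ by Lemma 1, then $\gamma$, and finally $\sigma$. ∎

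## Appendix B: Proofs of Main Results

**Proof of Proposition 1.** Let $\mathcal A$ be the set of DAGs having nodes $x,y,z$ with $\pi_x=\pi_y=\emptyset$ and $\pi_z=\{x,y\}$.

In any DAG, select $x,y,z$ in turn, each time taking the smallest unselected node whose parents are all selected. Rewire these three nodes as $x\to z\leftarrow y$. In the result, $x$ and $y$ are the two smallest nodes without parents, and $z$ is the smallest other node with parents contained in $\{x,y\}$. So the result determines the triple. There are 25 DAGs on three nodes, and hence $|\mathcal A|\ge|\mathcal G_{m,k}|/25$.

For $G\in\mathcal A$, fix one such triple and let $\psi(G)$ have $x\to y\leftarrow z$ instead. The law of the triple depends only on its total parity, so $G$ and $\psi(G)$ generate the same law. Given $\psi(G)$, the two edges in which the skeletons differ determine $G$.

Thus a DAG and its $t$ preimages under $\psi$ have the same law and pairwise different skeletons. Their failure probabilities sum to at least $t$. Every DAG occurs in at most two such groups, so all failure probabilities sum to at least $|\mathcal A|/2$. ∎

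**Two tools.** The first is continuity of entropy. Suppose $(A,B)$ and $(A',B')$ are at total variation distance $\tau$, and $A,A'$ take values in a common set of size $s$. Then
$$|H(A\mid B)-H(A'\mid B')|\le\tau\log s+h(\tau),\tag{8}$$
whatever the alphabet of $B$. Indeed, both laws are mixtures that give weight $1-\tau$ to a common law $\mu$. Both conditional entropies therefore lie between $(1-\tau)H_\mu(A\mid B)$ and this number plus $\tau\log s+h(\tau)$.

The second is a truncation. Put $\lambda=1-q\theta<1$. Since all entries are at least $\theta$, we can write $X_u=g_u(X_{\pi_u},U_u)$ with independent noises $U_u$, as follows. With probability $1-\lambda$, the noise makes $u$ ignore its parents and take a uniform value. Otherwise we call $u$ *open*.

For $v\notin O$ and $d\ge2$, let $T$ be the set of nodes outside $O$ having a directed path to $v$ with fewer than $d$ edges. Then $|T|\le k^d$. Define
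$$Y_u=X_u\ \ (u\in O),\qquad Y_u=g_u(Y_{\pi_u},U_u)\ \ (u\in T),\qquad Y_u=1\ \ \text{otherwise}.$$

A node of $T$ at which $X$ and $Y$ differ is open and has a parent at which they differ. So $Y_{F_v}\ne X_{F_v}$ requires a directed path with $d$ edges that avoids $O$, ends at $v$, and has all its $d-1$ interior nodes open. By Lemma 3(a),
$$\mathbb E_{G,v}\big[\mathbf 1\{v\notin O\}\,P(Y_{F_v}\ne X_{F_v})\big]\le\lambda^{d-1}e^{2\sqrt{\kappa d}}.\tag{9}$$
For fixed $\delta$, the right side tends to zero as $d\to\infty$.

**Proof of Lemma 4.** Let $\tau>0$ be small. By (9), choose $d$ so that, outside an event of probability $\tau$, either $v\in O$ or $P(Y_{F_v}\ne X_{F_v})\le\tau$.

Let $N$ be the set of nodes reachable from $T$ by directed paths with fewer than $d'$ edges. It avoids $O$, and it contains $F_v$ whenever $F_v$ avoids $O$. Let $X'$ be the network obtained by resampling $U_T$ and keeping all other noises.

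If $X'$ and $X$ differ outside $N$, some directed path with $d'$ edges starts in $T$ and has all its later nodes open. This has probability at most $\lambda^{d'}\sum_{u\in T}\nu(u)$, where $\nu(u)$ counts directed paths with $d'$ edges starting at $u$. By Lemma 3(a), the expected fraction of nodes $u\notin O$ with $\lambda^{d'}\nu(u)>\tau k^{-d}$ is arbitrarily small when $d'$ is large.

Use Lemma 2(a) and (b) to choose $d'$ and then $K_0$. Outside an event of probability $2\tau$, no such $u$ lies in $T$, and $|N|\le K_0$.

For the remaining pairs $(G,v)$ with $F_v\cap O=\emptyset$, the vectors $(X_{F_v},X_{V\setminus N})$ and $(Y_{F_v},X'_{V\setminus N})$ agree with probability at least $1-2\tau$. Now $Y_{F_v}$ is a function of $(X_O,U_T)$, while $X'$ is independent of $U_T$ and satisfies $X'_O=X_O$. Therefore
$$H(Y_v\mid Y_A,X'_{V\setminus N})=H(Y_v\mid Y_A,X_O).$$
Apply (8) to both sides and take $\tau$ small enough. ∎

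**Proof of Lemma 5.** Let $\tau>0$ be small, and choose $d_0$ with $q^k\lambda^{d_0}\le\tau$. By Lemma 2(a), for all small $\delta$, the top comes within distance $d_0$ of $v$ with probability at most $\tau$. Fix such a $\delta$. By (9), choose $d>d_0$ so that $P(Y_{F_v}\ne X_{F_v})\le\tau$ outside a further event of probability $\tau$.

W.h.p. the ball of radius $d$ around $v$ induces a tree and avoids $V_{i_0+1}$, because that layer has $o(m)$ nodes. Let $L\subseteq O$ consist of the parents in $O$ of nodes of $T$. Then $|L|\le s:=k^{d+1}$.

*Choice of $Z$.* This is the pinning argument of [20, 21]. Write
$$\mathrm{TC}(L\mid Z)=\sum_{u\in L}H(X_u\mid X_Z)-H(X_L\mid X_Z),$$
which is nondecreasing in $L$. Put $t=\lceil s\tau^{-3}\log q\rceil$. If $|O|\le s(t+1)$, take $Z=O$.

Otherwise order $O$ at random as $u_1,u_2,\dots$, and set
$$e_j=\mathbb E\,H(X_{u_{j+1}}\mid X_{u_1},\dots,X_{u_j}).$$
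This sequence is nonincreasing and lies in $[0,\log q]$. So some $j<st$ has $e_j-e_{j+s}\le(\log q)/t$. By the chain rule,
$$\mathbb E\,\mathrm{TC}(\{u_{j+1},\dots,u_{j+s}\}\mid\{u_1,\dots,u_j\})\le s(e_j-e_{j+s})\le\tau^3 .$$
Fix a value $Z$ of $\{u_1,\dots,u_j\}$ for which the conditional expectation is at most $\tau^3$. A uniform subset of $O$ of any given size at most $s$ then has expected TC at most $\tau^3$, by monotonicity and because members of $Z$ contribute nothing. By modularity, the law of $X_O$, and hence the choice of $Z$, depends only on the subgraph on $O$.

*The set $L$ is uniform.* Condition on the layers and on the parent sets in the first $i_0+1$ layers. Apply a permutation of $O$ to the parent sets of all later nodes. This preserves admissibility, and hence the conditional law of $G$. It leaves $T$ unchanged. If $T$ avoids $V_{i_0+1}$, it carries $L$ to its image.

On that event, $L$ is therefore uniform given its size. By Markov's inequality, $\mathrm{TC}(L\mid Z)\le\tau^2$ outside an event of probability $\tau$. By Pinsker's inequality, the law of $(X_Z,X_L)$ is then within total variation distance $\tau$ of one under which the coordinates of $X_L$ are independent given $X_Z$.

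*Contraction along the tree.* Compute $Y$ from the latter law and condition on $X_Z$. For each node $u$ of the tree, let $\rho_u$ be the maximal correlation between $Y_u$ and the coordinates of $X_L$ in its subtree. Take $\rho_u=0$ if there are none.

Distinct parents have independent subtrees. For independent pairs, the maximal correlation of the two vectors is the largest of the individual maximal correlations [22]. Moreover, for every function $f$ and every $u\in T$,
$$\mathrm{Var}\,\mathbb E[f(Y_u)\mid Y_{\pi_u}]\le\lambda^2\,\mathrm{Var}(f(Y_u)\mid u\text{ open})\le\lambda\,\mathrm{Var}f(Y_u).$$
Hence $\rho_u^2\le\lambda\max_{w\in\pi_u}\rho_w^2$.

Every path from $L$ to a parent of $v$ has at least $d_0$ edges. The squared maximal correlation between $Y_{\pi_v}$ and $X_L$ is thus at most $\lambda^{d_0}$. Mutual information is at most $\chi^2$-information, which is the sum of the squared nontrivial singular values of the conditional expectation operator. There are fewer than $q^k$ of these, and each is at most the maximal correlation. Under the modified law, we obtain
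$$I(Y_{F_v};X_L\mid X_Z)=I(Y_{\pi_v};X_L\mid X_Z)\le q^k\lambda^{d_0}\le\tau .$$

By (8), returning to the true law of $(X_Z,X_L)$ costs $O(\tau\log(1/\tau))$. Under that law, $I(Y_{F_v};X_L\mid X_Z)=I(Y_{F_v};X_O\mid X_Z)$. Replacing $Y_{F_v}$ by $X_{F_v}$ costs another $O(\tau\log(1/\tau))$. The constants depend only on $k$ and $q$, so a small $\tau$ completes the proof. ∎

**Proof of Lemma 6.** Bounds of the form $o(m)$ in this proof hold in probability. Call a node $u$ *clean* if it has $k$ parents, its ball of radius $3$ induces a tree, and every node of that ball satisfies the hypothesis on $\Gamma$. Call $u$ *good* if it and all its children are clean. By Lemma 2, all but $o(m)$ nodes are good.

*The blocks.* Let $u$ be clean, and let $x,y,z$ form a triangle of $\Gamma$ with $x,y\in F_u$. Suppose $z\notin F_u$. Then $z$ shares a family other than $F_u$ with each of $x$ and $y$. This gives a walk from $x$ to $y$ that stays within distance $3$ of $u$ and uses no edge into $u$. Together with the edges into $u$ it creates a cycle, which is impossible. Hence $z\in F_u$.

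It follows that the blocks having an edge inside $F_u$ are exactly the sets $\{u\}\cup R$, where $R$ is a component of the subgraph of $\Gamma$ induced on $\pi_u$. We say that these blocks *belong to* $u$. Their supplies sum to $k$. By acyclicity, no block belongs to two nodes. Every block containing a good node belongs to that node or to one of its children.

*The flow.* Sending the whole supply of each such block to the node it belongs to is feasible and has value $km-o(m)$. So a maximum flow leaves $o(m)$ node capacity unused.

Form a directed multigraph as follows. Whenever a unit goes from a block belonging to $u$ to a parent $x$ of $u$, add a copy of the edge $x\to u$. Let $d^-$ and $d^+$ be its in-degrees and out-degrees. Then $d^-\le k$ everywhere. A good node $u$ receives at most $k-d^-(u)+d^+(u)$ units, so $d^-(u)-d^+(u)$ is at most its unused capacity. Therefore
$$\sum_u\max\{d^-(u)-d^+(u),0\}=o(m).$$

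The multigraph is acyclic, since all its edges are edges of $G$. Removing maximal paths one at a time decomposes it into that many directed paths. By Lemma 3(b), these cover $o(m)$ nodes.

Thus all but $o(m)$ nodes are good, receive $k$ units, and meet no edge of the multigraph. Such a node receives nothing from the blocks of its children, and so it receives the whole supply of its own blocks. Its estimated parent set is correct. ∎

**Proof of Theorem 1(a), with or without the layers.** Choose $\Delta$ strictly between $1/c$ and the relevant capacity. Let $\eta>0$ be small, with $13\eta<\Delta-1/c$. Choose $\delta$ with $\limsup_m\Pr\{\Delta_v^\delta<\Delta\}<\eta$.

*Step 1 finds the parents.* With probability at least $1-2\eta-o(1)$, we have $\Delta_v^\delta\ge\Delta$ and $|\pi_v|=k$, and the conclusions of Lemmas 2(c) and 4 hold. A positive rate forces $F_v\cap O=\emptyset$, so the set $N$ of Lemma 4 exists. Fix such a pair $(G,v)$.

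Put $H_0=H(X_v\mid X_{\pi_v})$. For large $m$, some level $\xi$ lies in $[H_0+\eta,H_0+2\eta]$. At this level $\pi_v\in\mathcal F$ w.h.p. Let $n_1=n-\lceil\sqrt n\rceil$, and write $\mathbf x_S$ for the columns of the first $n_1$ samples indexed by $S$.

Fix $A\subsetneq\pi_v$, and put $\omega=\omega(\pi_v\setminus A)$ and $R=A\cup(V\setminus N)$. By (2) and Lemma 4,
$$H(X_v\mid X_R)\ge H_0+\omega\Delta-\eta .$$
The variable $\log P(X_v\mid X_R)$ has second moment at most $q$. By Chebyshev's inequality, w.h.p.
$$P(\mathbf x_v\mid\mathbf x_R)\le e^{-n_1(H_0+\omega\Delta-2\eta)}.\tag{10}$$

The decoder considers at most $m^{\omega+o(1)}$ sets containing $A$. When the layers are known and $A$ misses the preceding layer, this uses Lemma 2(c), because one new element must lie in that layer. For fixed $\mathbf x_S$, the method of types [28] shows that at most $(n+1)^{q^{k+1}}e^{n_1\xi}$ columns have empirical conditional entropy at most $\xi$.

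Condition on $\mathbf x_R$ and combine these counts with (10). The probability that some $S\in\mathcal F$ satisfies $A\subseteq S\subseteq R$ is at most
$$o(1)+m^{\omega+o(1)}e^{-n(\omega\Delta-4\eta-o(1))}=o(1).$$
The last equality uses $\log m\le n/c$, $\omega\ge\frac13$, and the choice of $\eta$.

So w.h.p., for every $A\subsetneq\pi_v$, every $S\in\mathcal F$ containing $A$ has an element of $N$ in $S\setminus A$. The collection chosen at $A$ then has at most $K_0\le K$ members. By maximality, one of its differences meets $\pi_v\setminus A$. By induction on $|A|$, the search reaches $\pi_v$. Since $\eta$ was arbitrary and the decoder does not depend on it, $\pi_v\subseteq\Lambda_v$ w.h.p.

*Edges have large cross-ratios.* Let $u\in\pi_v$, and suppose all log cross-ratios of the table $P_v$ in the coordinates $(v,u)$ are at most $t$. Take two rows whose configurations differ only at $u$. Their log-ratio is nonpositive at some value of $X_v$, so it is at most $t$ at every value. The divergence between the rows is thus at most $t$. By convexity,
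$$I(X_v;X_u\mid X_{\pi_v\setminus\{u\}},X_O)\le t .$$
Hence $\Delta_v^\delta\ge\Delta$ implies that every edge into $v$ has a log cross-ratio of at least $\Delta/3$. This property does not involve $\delta$ or $\eta$, so it holds w.h.p.

*Step 2 finds a suitable graph.* We have $\sum_v|B_v|\le\sum_u(|\Lambda_u|+1)^2=O(mK^{2k+2})$, so $|B_v|\le\sqrt{\log n}$ w.h.p. By Lemma 2(a), w.h.p. the two preceding conclusions hold at $v$ and at all its children. Then $B_v$ contains every family that contains $v$.

In that case, the population version of (3) is the sum of the log cross-ratios of the tables whose families contain both $v$ and $u$. It is zero unless $u$ is a moral neighbor of $v$. If $u$ is a skeleton neighbor, then by Lemma 2(b) w.h.p. exactly one family contains both. Some value of the sum is then at least $\Delta/3$.

The reserved samples are independent of $B_v$ given $G$. The law of $X_{B_v}$ has $n^{o(1)}$ cells, each of probability at least $\theta^{|B_v|}=n^{-o(1)}$. By Hoeffding's inequality, w.h.p. all cells are estimated to within $n^{-1/5}$. All quantities (3) are then accurate to within $n^{-1/5+o(1)}$.

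So w.h.p. $v$ reports all its skeleton neighbors and reports only moral neighbors. By Lemma 2(a), the same is true of every skeleton neighbor of $v$. Lemma 6 now gives $p_{\rm err}\to0$. ∎

**Proof of Theorem 1(b), with or without the layers.** We may assume that $n=\lfloor c\log m\rfloor$ and that the decoder is deterministic. Take $\eta>0$ with $6c\eta<1-c\Delta$, and let $\delta$ be small enough for Lemma 5.

Let $\mathcal E$ be the event that $\Delta_v^\delta<\Delta$, $|\pi_v|=k$, $|O|\ge\delta m/2$, and the conclusions of Lemmas 2(c) and 5 hold. Then $\Pr\{\Delta_v^\delta<\Delta,\ \mathcal E^c\}\le\eta+o(1)$. It suffices to show that $\Pr\{\mathcal E,\ \hat\pi_v=\pi_v\}\to0$.

*A likelihood bound.* On $\mathcal E$, let $J$ attain the minimum in Definition 1, and put $A=\pi_v\setminus J$. The weight $\omega(J)$ is determined by $A$ and, when they are known, the layers. Denote it by $\omega_A$. By (2) and Lemma 5,
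$$H(X_v\mid X_A,X_Z)-H(X_v\mid X_{\pi_v})\le\omega_A\Delta+\eta .\tag{11}$$

Now let $\mathbf x$ denote all $n$ samples. Define a probability distribution on columns by
$$Q(\mathbf y\mid\mathbf x_{A\cup Z})\propto\exp\big(-n\hat H(\mathbf y\mid\mathbf x_{A\cup Z})\big).$$
The right side is the largest likelihood that any memoryless channel assigns to $\mathbf y$. Its sum over $\mathbf y$ is at most the number of conditional types, which is $n^{O(1)}$ because $|A\cup Z|$ is bounded.

The left side of (11) is the mean of the log-likelihood ratio of the true table against the channel $P(x_v\mid x_A,x_Z)$. This ratio is bounded, since both channels have entries at least $\theta$. By Chebyshev's inequality, with probability $1-o(1)$ uniformly on $\mathcal E$,
$$P_v(\mathbf x_v\mid\mathbf x_{\pi_v})\le n^{O(1)}e^{n(\omega_A\Delta+2\eta)}\,Q(\mathbf x_v\mid\mathbf x_{A\cup Z}).\tag{12}$$

*Resampling one parent set.* Condition on $v$, on all other parent sets, and on the layers if they are known. Then $\pi_v$ is uniform on a family $\mathcal S$. Without the layers, $\mathcal S$ consists of all sets of at most $k$ non-descendants of $v$. With the layers, it consists of the admissible sets. Assume that some member of $\mathcal S$ produces $\mathcal E$.

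All such members produce the same $O$ and the same $Z$. Indeed, on $\mathcal E$ the node $v$ lies beyond layer $i_0+1$. The first $i_0+1$ layers of $G$ are then those of the fixed subgraph on the non-descendants of $v$, and they determine $O$.

For every weight $\omega$, the number of possible sets $A$ with $\omega_A=\omega$ is at most
$$|\mathcal S|\,m^{-\omega+o(1)}.\tag{13}$$
Without the layers, this follows from $|\mathcal S|\ge\binom{|O|}k$ and $|A|=k-\omega$. With the layers, let $V_i$ be the preceding layer, so that $|\mathcal S|\ge m_i\binom{|O|}{k-1}=m^{k-2/3+o(1)}$. There are at most $m^j$ sets of size $j$ that miss $V_i$, and they have weight $k-j-\frac23$. There are at most $m_im^{j-1}=m^{j-2/3+o(1)}$ that meet $V_i$, and they have weight $k-j$. Both cases give (13).

Let $\tilde P_A$ be obtained from the likelihood of the data by replacing the factor of $v$ with $Q(\mathbf x_v\mid\mathbf x_{A\cup Z})$. It is a probability distribution, because $A\cup Z$ consists of non-descendants of $v$. By modularity, it does not otherwise depend on $\pi_v$.

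For each data set, the decoder is correct for at most one member of $\mathcal S$. So the conditional probability that $\mathcal E$ and (12) hold and $\hat\pi_v=\pi_v$ is at most
$$\frac{n^{O(1)}}{|\mathcal S|}\sum_Ae^{n(\omega_A\Delta+2\eta)}\sum_{\mathbf x}\tilde P_A(\mathbf x)\le\sum_\omega m^{-\omega(1-c\Delta)+2c\eta+o(1)}.$$
There are at most $2k$ weights, each at least $\frac13$, so this tends to zero. This proves (4).

Finally, if the capacity is below $1/c$, choose $\Delta$ strictly between the two. Then $\lim_{\delta\downarrow0}\limsup_m\Pr\{\Delta_v^\delta<\Delta\}$ is positive. By (4), it is a lower bound for $\limsup_mp_{\rm err}$. ∎

**Proof of Corollary 1.** Suppose that $v$ has $k$ parents and $F_v\cap O=\emptyset$. By Lemma 2, this fails with arbitrarily small probability when $\delta$ is small and $m$ is large. Given $X_O$, every parent configuration has probability at least $\theta^k$.

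For $u\in\pi_v$, take the two rows that witness the effect of $u$. Their total variation distances $t_1,t_2$ from any common distribution satisfy $t_1+t_2\ge\beta$. For every $J\ni u$, the chain rule and Pinsker's inequality give
$$I(X_v;X_J\mid X_{\pi_v\setminus J},X_O)\ge I(X_v;X_u\mid X_{\pi_v\setminus\{u\}},X_O)\ge\theta^k\beta^2 .$$
Hence $C\ge\theta^k\beta^2/k$ for all $\Theta\in\Phi_\beta$.

Let $e(G)$ be the supremum, over permitted tables on $G$, of the decoder's expected fraction of errors. Apply Theorem 1(a) to a map that comes within $1/m$ of $e(G)$ for every $G$. It gives $\epsilon_m:=\mathbb E\,e(G)\to0$, which is the first claim.

The DAGs with $e(G)\le\sqrt{\epsilon_m}$ form a $1-o(1)$ fraction of $\mathcal G_{m,k}$. If two of them generate the same law, the decoder's output has the same distribution under both. By the triangle inequality, they differ on at most $2\sqrt{\epsilon_m}\,m$ parent sets. ∎

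## Appendix C: Proofs of Results for Commonly Used Bayesian Networks

**The condition $\sum_jc_j<1$.** Suppose the laws of independent inputs each change by at most $\tau$ in total variation. Changing them one at a time shows that the output law changes by at most $\tau\sum_jc_j$. This contraction gives a unique fixed point, and uniform convergence to it along the tree. ∎

**Proof of Corollary 2.** Choose $d_0$ large, then $\delta$ small, and then $d>d_0$ large. By Lemma 2 and (9), the following hold with probability arbitrarily close to one:

- the top is farther than $d_0$ from $v$;
- the ball of radius $d$ induces a tree whose nodes all have $k$ parents;
- $P(Y_{F_v}\ne X_{F_v})$ is arbitrarily small.

Given $X_O$, the variables $Y_u$ with $u\in\pi_v$ are then independent. Each is the root of a complete $k$-ary tree of depth $d_0$ whose leaves are independent of its internal noises. So each has conditional law arbitrarily close to $p$.

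By (8), the numerators in Definition 1 are arbitrarily close to the numbers $I_J$. Thus $\Delta_v^\delta$ tends in probability to $\min_JI_J/|J|$ as $m\to\infty$ and then $\delta\downarrow0$. Theorem 1(a) and (4) give the two limits of the error.

Now let $W$ be symmetric. Since the inputs are independent, $I(\mathsf Y;\mathsf X_1\mid\mathsf X_2,\dots,\mathsf X_{i+1})$ is nondecreasing in $i$. By the chain rule, $I_j$ is the sum of these terms over $i=k-j,\dots,k-1$. Hence $I_j/j$ is nonincreasing, and $C=I_k/k$.

With the weights (1), the full parent set gives the ratio $I_k/(k-\frac23)$. Every proper subset gives at least $I_{k-1}/(k-1)$, with equality for $\pi_v\setminus\{a(v)\}$. The rate therefore tends to the smaller of these two numbers, and Theorem 1(c) gives the second threshold. ∎
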